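# A Short Proof of Zagrodny's Theorem on the Strong Convergence of Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract** A theorem of Zagrodny gives a norm convergent subsequence of subgradients of a convex function along a direction in a Banach space. It assumes that the function is Lipschitz continuous on a drop, and that its difference quotients have suitable small majorants for a dense $G_\delta$ set of vectors in a ball of a closed subspace of finite codimension. A short, self-contained proof of the full theorem is given: after a rescaling, the assumption on the quotients makes a single sequence of linear functionals pointwise bounded on a set of the second category. The upper semicontinuity of the majorants, used in the original proof, is not needed.

**Keywords** Convex functions · Subdifferentials · Strong convergence of subgradients · Uniform boundedness

**Mathematics Subject Classification** Primary 49J52; Secondary 52A41 · 46B20

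## 1 Introduction

Much of what is known about norm convergence of subgradients goes back to the Attouch theorem [1] and its extensions; see, for example, [2–4]. Such results produce suitable points and subgradients, but say little about subgradients prescribed in advance. Giannessi [5] raised a problem of the latter kind, concerning the limit of the gradients of a convex function along a ray. This limit can fail to exist even in the plane; see [6–8]. In finite dimensions, bounded subgradients still have convergent subsequences. In infinite dimensions this requires additional assumptions, and a sufficient condition was found by Zagrodny [9, Theorem 3.1]. His theorem is restated in full as Theorem 3.1 below.

The proof in [9], the only one known to us, first makes a family of nonlinear inequalities hold uniformly. It forms a doubly indexed family of sets from these inequalities, and shows that the sets are closed by using the continuity of the function and the upper semicontinuity of the majorants. A category argument on their tail intersections gives two opposite balls on which the inequalities hold from a common index on. The resulting estimates for subgradients are then moved to a ball around the origin, and a lower limit in two variables is taken.

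We show that no uniform version of the nonlinear inequalities is needed. We fix a subsequence first and use the assumption at one vector at a time. It then says that the functionals $k\,x^*_{i_k}$ are pointwise bounded on a set of the second category, so uniform boundedness applies. The nonlinear level sets, the proof that they are closed, and the passage to the double limit all disappear. The form of uniform boundedness that we use is proved in a few lines in Sect. 2, and no result of [9] is invoked.

The use of category and of the subgradient inequality, as well as the final finite-dimensional step, come from [9]. Lemma 2.1 is the classical theorem of Banach and Steinhaus [10], with its usual proof. Turning a pointwise rate of convergence into a rate in norm is a familiar device in approximation theory; see Shapiro [11], Deutsch and Hundal [12], and the account in [13]. Our contribution is the reduction of Zagrodny's theorem to this device.

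## 2 Preliminaries

We fix the notation and prove the only auxiliary result needed.

All spaces are real. For a subspace $Y$ of a normed space $X$, the closed ball in $Y$ with center $y$ and radius $r$ is $\mathbb B_Y[y,r]$. For $x^*\in X^*$, the norm of the restriction of $x^*$ to $Y$ is written $\|x^*\|_Y$. If $f:X\to\mathbb R\cup\{+\infty\}$ is convex and finite at $u$, then $x^*\in\partial f(u)$ means that

$$
\langle x^*,h\rangle\le f(u+h)-f(u)\quad\text{for all }h\in X. \tag{1}
$$

Given $x,w_0\in X$ and $\mu_0,\beta_0>0$, the associated *drop* is

$$
D:=\operatorname{conv}\bigl(\{x\}\cup(x+\mu_0\mathbb B_X[w_0,\beta_0])\bigr).
$$

It contains $\mathbb B_X[x+tw_0,t\beta_0]$ for every $t\in\,]0,\mu_0]$.

Let $\{t_i\}_{i\in\mathbb N}$ be positive numbers tending to $0$, and let $\rho>0$. As in [9], the class $\mathbb F(\{t_i\}_{i\in\mathbb N},\rho,Y)$ consists of the functions $p:\{0,t_1,t_2,\dots\}\times\mathbb B_Y[0,\rho]\to[0,\infty[$ such that $p(0,\cdot)=0$, each $p(t_i,\cdot)$ is upper semicontinuous, and

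$$
\inf_{i>m,\ 0<\theta<\varepsilon}\ \frac1\theta\sup_{z\in\mathbb B_Y[0,\theta]}p(t_i,z)\le0
\quad\text{for all }m\in\mathbb N,\ \varepsilon\in\,]0,\rho]. \tag{2}
$$

Condition (2) is the lower limit condition in [9, (11)], written out. It allows us to choose, successively, indices $i_1<i_2<\cdots$ and radii $\theta_k\in\,]0,\rho]$ with

$$
p(t_{i_k},z)\le\theta_k/k\quad\text{for all }z\in\mathbb B_Y[0,\theta_k]. \tag{3}
$$

A subset of $Y$ is *of the second category* if it is not a countable union of nowhere dense subsets of $Y$. When $Y$ is complete, Baire's theorem states that every ball of positive radius is of the second category; see [14, Chapter 2]. The same then holds for a dense $G_\delta$ subset of such a ball, because its complement in the ball is a countable union of nowhere dense sets.

**Lemma 2.1** (Banach–Steinhaus) *Let $Y$ be a normed space and $\{y_k^*\}_{k\in\mathbb N}\subset Y^*$. If $\sup_k|\langle y_k^*,s\rangle|<\infty$ for every $s$ in a set of the second category in $Y$, then $\sup_k\|y_k^*\|<\infty$.*

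*Proof* The set $C:=\{s\in Y:\sup_k|\langle y_k^*,s\rangle|\le1\}$ is closed, and its multiples $C,2C,3C,\dots$ cover a set of the second category. Hence $C$ contains a ball $\mathbb B_Y[s_0,\delta]$ with $\delta>0$. Writing $s=(s_0+s)-s_0$, we get $|\langle y_k^*,s\rangle|\le2$ whenever $\|s\|\le\delta$. Thus $\|y_k^*\|\le2/\delta$ for all $k$. $\square$

## 3 Strongly Convergent Subsequences of Subgradients

The following is [9, Theorem 3.1], with the same assumptions and conclusion.

**Theorem 3.1** (Zagrodny) *Let $X$ be a Banach space and $f:X\to\mathbb R\cup\{+\infty\}$ a lower semicontinuous convex function. Let $x\in\operatorname{dom}f$, $w_0\in X\setminus\{0\}$, $\mu_0,\beta_0>0$ and $M_0\ge0$, and suppose that $f$ is $M_0$-Lipschitz continuous on the drop $D$. Let $t_i\in\,]0,\mu_0[$ tend to $0$, and put $u_i:=x+t_iw_0$. Let $X=Y\oplus Z$, with $Y$ closed and $Z$ finite-dimensional.*

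*Suppose that there are a dense $G_\delta$ subset $B$ of $\mathbb B_Y[0,\beta_0]$, numbers $\alpha_i^n\in\,]0,1]$ and functions $p_n\in\mathbb F(\{t_i\}_{i\in\mathbb N},\beta_0,Y)$, where $i,n\in\mathbb N$, with the following property. For each $s\in B$ there are $n\in\mathbb N$ and $t(s)\in\,]0,\mu_0[$ such that, for both signs,*

$$
\frac{f(u_i\pm t_i\alpha_i^n\alpha s)-f(u_i)}{t_i\alpha_i^n}\le p_n(t_i,\pm\alpha s)
\quad\text{whenever }t_i\le t(s)\text{ and }\alpha\in[0,1]. \tag{4}
$$

*Then every sequence $x_i^*\in\partial f(u_i)$ has a subsequence which converges in norm to some $x^*\in X^*$ and whose restrictions to $Y$ converge in norm to $0$.*

*Proof* Let $B_n$ be the set of those $s\in B$ for which (4) holds with the index $n$ and some $t(s)$. Since $B=\bigcup_nB_n$ is of the second category in $Y$, so is some $B_n$. Fix this $n$, and take $i_k$ and $\theta_k$ as in (3) for $p=p_n$ and $\rho=\beta_0$.

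Let $s\in B_n$. For all large $k$ we may use (4) with $i=i_k$ and $\alpha=\theta_k/\beta_0$. Since $\|\alpha s\|\le\theta_k$, inequalities (1), (4) and (3) give

$$
\pm\frac{\theta_k}{\beta_0}\,\langle x_{i_k}^*,s\rangle\le p_n(t_{i_k},\pm\alpha s)\le\frac{\theta_k}{k},
\qquad\text{that is,}\qquad
|\langle k\,x_{i_k}^*,s\rangle|\le\beta_0 .
$$

So the functionals $k\,x_{i_k}^*$ are pointwise bounded on $B_n$. By Lemma 2.1 they are bounded in $Y^*$, and therefore $\|x_{i_k}^*\|_Y\to0$.

Since $u_i$ is an interior point of $D$, inequality (1) gives $\|x_i^*\|\le M_0$. As $Z$ is finite-dimensional, a further subsequence converges in norm on $Z$ as well as on $Y$. The projections associated with $X=Y\oplus Z$ are bounded, so this subsequence converges in the norm of $X^*$. $\square$

**Remark 3.1** The proof uses no property of the functions $p_n$ other than (2), and it uses only that $B\subset\mathbb B_Y[0,\beta_0]$ is of the second category in $Y$. Hence the theorem remains true without the upper semicontinuity of $p_n(t_i,\cdot)$, and for every such set $B$.

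The appeal to category reflects a real feature of the statement: it is not enough for $B$ to be dense.

**Example 3.1** Take the Hilbert space $X=\mathbb R\times\ell^2$ with the subspace $Y=\{0\}\times\ell^2$, identified with $\ell^2$. Put $x=0$, $w_0=(1,0)$, $\mu_0=\beta_0=1$, $t_i=2^{-i}$, and

$$
f(\tau,y):=\sup_{j\ge1}\,\bigl(2t_j\tau-t_j^2+y_j\bigr).
$$

This function is convex and $\sqrt2$-Lipschitz continuous. At $\tau=t_i$, the $j$th term equals $t_i^2-(t_i-t_j)^2+y_j$, and $|t_i-t_j|\ge t_i/2$ for $j\ne i$. Therefore

$$
f(t_i,y)=t_i^2+y_i\quad\text{whenever }\|y\|\le t_i^2/8 .
$$

With $\alpha_i^n:=t_i/8$ and $\|s\|\le1$, the quotient in (4) equals $\pm\alpha s_i$. Thus (4) holds with $p_n=0$ on the dense set of finitely supported vectors of $\mathbb B_Y[0,1]$. However, if $e_i$ denotes the $i$th unit vector of $\ell^2$, the subgradients $(2t_i,e_i)\in\partial f(u_i)$ have no norm convergent subsequence.

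## 4 Conclusions

1. Under its original assumptions, Zagrodny's theorem follows from the subgradient inequality and the uniform boundedness of one rescaled subsequence; see the proof of Theorem 3.1.
2. The majorants need not be upper semicontinuous, and the dense $G_\delta$ set may be replaced by any subset of the ball that is of the second category in $Y$; see Remark 3.1.
3. It cannot be replaced by an arbitrary dense subset of the ball, even in a Hilbert space; see Example 3.1.
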